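# Sharp Limits on Conformal Selection with General Risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selective prediction deploys a model on some test points and abstains on the rest. For binary risks, the Benjamini–Hochberg (BH) procedure with conformal p-values controls the selective deployment risk (SDR), the expected average risk of the deployed points. For risks in $[0,1]$, the SCoRE method of Bai and Jin (2026) controls the SDR, but deploys a subset of what the same BH formula would select. We determine how far this gap can be closed, given $n$ calibration points, $m$ test points and level $\alpha$.

Over exchangeable data and all sample sizes, the worst-case SDR of BH is $(\frac12+o(1))\alpha\log(1/\alpha)$ as $\alpha\to0$. For i.i.d. data it is at most $\pi^2\alpha/6$. Replacing the offset $+1$ in the p-values by $\sqrt{\alpha(n+1)}+\frac12$ restores finite-sample control for i.i.d. data, and a larger explicit offset does so under exchangeability.

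Finally, suppose $\alpha\to0$, $\alpha n\to\infty$ and $m/(\alpha n)\to\infty$. We find the least offset whose BH set can always be deployed by some procedure, possibly randomized, that is valid for all i.i.d. data. It equals $(\kappa_*+o(1))\sqrt{\alpha n}$, where $\kappa_*\approx0.31$ is defined through Shepp's optimal stopping problem.

## 1 Introduction

A model that can abstain needs a rule for deciding which predictions to use. Suppose each instance has a score $S_i$, with small values suggesting safety, and a risk $L_i\in[0,1]$. Risks are observed for $n$ calibration points and hidden for $m$ test points. When they are binary, conformal selection (Jin and Candès, 2023) applies BH to

$$
p_j^{(b)}=\frac{b+\sum_{i=1}^nL_i\mathbf 1\{S_i\le S_{n+j}\}}{n+1},\qquad j\in[m],\tag{1}
$$

with offset $b=1$. This controls the expected average risk of the selected points under exchangeability.

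Bai and Jin (2026) extend the guarantee to general risks, such as development costs and squared errors. Their method, SCoRE, minimizes an e-value over the unknown test risk and then applies e-BH, with optional random boosting. Yet (1) makes sense for general risks too. Write $\mathcal R_b$ for the resulting BH set. With its tuning parameter equal to $\alpha$, SCoRE always selects a subset of $\mathcal R_1$, and its deterministic version can select nothing even when $\mathcal R_1$ is large. This raises a question:

> *Can a valid procedure always deploy $\mathcal R_1$, as it can for binary risks? If not, how invalid is $\mathcal R_1$, and for which $b$ can $\mathcal R_b$ always be deployed?*

### 1.1 Our contributions

We give three answers.

1. **Exchangeability and independence lead to different worst cases.** Under exchangeability, the SDR of $\mathcal R_1$ can exceed $\alpha$ by a factor $(\frac12+o(1))\log(1/\alpha)$ as $\alpha\to0$, and by no more. Theorem 4.1 finds the worst factor for every $(n,m,\alpha)$ and $b\ge1$, up to a constant and an iterated logarithm. For i.i.d. data the factor is at most $\pi^2/6$.
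2. **A square-root offset restores validity.** Theorems 3.2 and 3.3 give explicit offsets for exchangeable and i.i.d. data. The resulting procedures are deterministic and valid in finite samples.
3. **Every procedure faces a square-root limit.** Let $\alpha\to0$, $\alpha n\to\infty$, $m/(\alpha n)\to\infty$ and $b\sim\kappa\sqrt{\alpha n}$. Theorem 5.1 gives the exact leading deviation from $\alpha$ of the worst-case i.i.d. SDR, both for $\mathcal R_b$ and for the best procedure containing it. The two agree, and they change sign at $\kappa_*$.

**Paper outline.** Section 2 sets up the problem and relates SCoRE to $\mathcal R_1$. Section 3 derives valid offsets. Sections 4 and 5 present the two sharp results, and Section 6 discusses their scope. Longer proofs are in Appendix A.

## 2 Problem setup

### 2.1 Deployment risk and the BH sets

Let $(X_i,Y_i)_{i=1}^{n+m}$ be exchangeable. For a fixed model, score and risk function, put $S_i=s(X_i)$ and $L_i=\mathcal L(f,X_i,Y_i)\in[0,1]$. We assume the scores are almost surely distinct, which random tie-breaking ensures. A *procedure* chooses $\mathcal R\subseteq[m]$ from the calibration data, the test features and independent randomness. Its selective deployment risk is

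$$
\mathrm{SDR}(\mathcal R)=\mathbb E\left[\frac{\sum_{j\in\mathcal R}L_{n+j}}{1\vee|\mathcal R|}\right].
$$

Write $\mathrm{SDR}_{\rm ex}(\mathcal R)$ and $\mathrm{SDR}_{\rm iid}(\mathcal R)$ for the suprema over exchangeable and i.i.d. problems. All our examples can be realized with $X=S$ and $Y=L$.

Throughout, $\alpha\in(0,1)$ and

$$
N=n+m,\qquad A=\alpha(n+1),\qquad \rho=\frac{n+1}{m},\qquad c=\frac Am=\alpha\rho .
$$

Let $C(s)$ and $V(s)$ be the total calibration and test risks among points with score at most $s$. Let $R(s)$ be the number of such test points. A cutoff $s$ *passes* if

$$
b+C(s)\le cR(s).\tag{2}
$$

Then $\mathcal R_b$ consists of the test points at or below some passing cutoff. It shrinks as $b$ grows and is empty when $b>A$.

### 2.2 SCoRE and a first example

With tuning parameter $\gamma=\alpha$, the SCoRE e-values are

$$
E_j=\inf_{\ell\in[0,1]}\frac{(n+1)\mathbf 1\{S_{n+j}\le t_j(\ell)\}}{\ell+C(t_j(\ell))}.
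$$

Here $t_j(\ell)$ is the largest observed score $t$ satisfying

$$
\ell\mathbf 1\{S_{n+j}\le t\}+C(t)\le c\,\big(1+\#\{k\ne j:S_{n+k}\le t\}\big),
$$

or $-\infty$ if there is none.

**Proposition 2.1.** *With $\gamma=\alpha$, SCoRE and its boosted versions select subsets of $\mathcal R_1$. Without boosting, SCoRE returns $\mathcal R_1$ if $\mathcal R_0=\mathcal R_1$, and returns $\varnothing$ otherwise.*

*Proof.* For $t\ge S_{n+j}$, the condition defining $t_j(\ell)$ is (2) with $b=\ell$. Hence $E_j=0$ outside $\mathcal R_1$, and boosting does not change a zero.

For $j\in\mathcal R_1$, the cutoff $t(\ell)=t_j(\ell)$ does not depend on $j$, and $R(t(\ell))=|\mathcal R_\ell|$. The nonzero e-values are thus equal. So e-BH selects $\mathcal R_1$ if $\sup_\ell\{\ell+C(t(\ell))\}\le c|\mathcal R_1|$, and nothing otherwise. If $\mathcal R_0=\mathcal R_1$, this inequality follows from (2). If not, $\ell_0=c|\mathcal R_0|-C(t(0))$ lies in $[0,1)$ and satisfies $t(\ell_0)=t(0)$, so the inequality fails. ∎

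A small example shows that $\mathcal R_1$ itself is invalid.

**Example 2.2.** Take $\alpha=0.1$, $n=29$ and $m=2$. Randomly split 31 points whose risks, in score order, are $\frac12,\frac12,1,1,0,\dots,0$. If the test risks are $\frac12$ and $0$, then $\mathcal R_1$ contains only the first point. If they sum to at least 1, it contains both. Averaging over the 465 test pairs gives

$$
\mathrm{SDR}(\mathcal R_1)=\frac{54\cdot\frac12+54\cdot\frac12+\frac12+4\cdot\frac34+1}{465}>0.125 .
$$

### 2.3 Related work

**General risks.** The SDR and SCoRE are due to Bai and Jin (2026). For $m=1$, the rule $\mathcal R_1$ is their marginal procedure, an instance of conformal risk control (Angelopoulos et al., 2024). Bai and Ramdas (2026) improve conformal risk control and randomized e-BH by spending unused risk budget. Theorem 5.1 limits what any such improvement can guarantee for the SDR.

**Weighted conformal p-values.** The closest work is Lim (2026), on binary errors with independent data under covariate shift. Lim shows that BH can be invalid there. With weight ratio $B$, the relative excess is bounded by order $\sqrt{Bm/(\alpha n)}$ when this is small, and a Poisson-limit construction attains that order. Our identity (5) parallels Lim's calibration-conditional reduction, and (7) is related to Lim's envelope bound. The switching of a threshold with calibration noise also drives Lim's examples. For general risks, we obtain bounds uniform in $m$, exact leading constants, results under exchangeability, and a lower bound for arbitrary procedures.

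**Offsets and dependence.** The case $r=1$ of Lemma 3.1 is the reverse supermartingale argument of Barber and Candès (2015). Katsevich and Ramdas (2020) bound related ratios with general offsets. Rajchert and Keich (2022) study whether the offset can be lowered below one for binary errors. Logarithmic inflation of BH occurs under other dependence models (Benjamini and Yekutieli, 2001; Su, 2018). Here it occurs under a sampling model in which binary risks cause no inflation.

## 3 General strategy: rounding to binary risks

Given the data, draw independent $B_i\sim\mathrm{Bernoulli}(L_i)$. Let $C^\circ,V^\circ$ be $C,V$ computed from these variables. Rounding is used only in proofs. Conditional independence and Jensen's inequality give

$$
M_b:=\sup_s\frac{\rho V(s)}{b+C(s)}\le\mathbb E[M_b^\circ\mid\text{data}],\qquad M_b^\circ:=\sup_s\frac{\rho V^\circ(s)}{b+C^\circ(s)}.\tag{3}
$$

By (2), the average risk in $\mathcal R_b$ is at most $\alpha M_b$.

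**Lemma 3.1.** *Under exchangeability, for every integer $r\ge1$ and $y>0$,*

$$
\mathbb P\left(\sup_s\prod_{i=0}^{r-1}\frac{\rho\,(V^\circ(s)-i)_+}{C^\circ(s)+1+i}\ge y\right)\le\frac1y .
$$

*Proof.* Condition on the unordered pairs $(S_i,B_i)$. List those with $B_i=1$ in score order, followed by the others. The test positions form a uniformly random $m$-subset.

Suppose an initial segment has $v$ test points and $w$ calibration points, and evaluate the product at $(v,w)$. If $v\ge r$, deleting the last point multiplies it, in conditional expectation, by

$$
\frac{(v-r)+(w+r)\mathbf 1\{w>0\}}{v+w}\le1 .
$$

If $v<r$, it stays zero. The product is therefore a nonnegative reverse supermartingale, whose value at $(m,n)$ is at most one. The maximal inequality completes the proof. ∎

**Theorem 3.2.** *If $b\ge1+2\sqrt{A(1+\rho)}$, then $\mathrm{SDR}_{\rm ex}(\mathcal R_b)\le\alpha$.*

*Proof.* Put $r=\lceil\sqrt{A/(1+\rho)}\,\rceil$ and $b_1=1+(1+\rho)(r-1)$, so that $b\ge b_1+A/r$. If $r=1$, nothing is selected, so let $r\ge2$.

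If $y\ge1$ and $\rho v\ge y(b_1+w)$, then $\rho(v-i)\ge y(w+1+i)$ for $0\le i<r$. Lemma 3.1 gives $\mathbb P(M^\circ_{b_1}\ge y)\le y^{-r}$, and hence $\mathbb EM_{b_1}\le r/(r-1)$. At a passing cutoff, $b+C\le A$, so $(b_1+C)/(b+C)\le1-1/r$. Thus the SDR is at most $\alpha(1-1/r)\mathbb EM_{b_1}\le\alpha$. ∎

For i.i.d. data, the dependence on $m$ disappears. The proof is in Appendix A.1.

**Theorem 3.3.** *For all $n,m,\alpha$ and $b\ge1$,*

$$
\mathrm{SDR}_{\rm iid}(\mathcal R_b)\le\alpha\sum_{k\ge0:\ b+k<2A}\frac b{(b+k)^2}.
$$

*In particular, $\mathrm{SDR}_{\rm iid}(\mathcal R_1)\le\pi^2\alpha/6$. Also, $\mathrm{SDR}_{\rm iid}(\mathcal R_b)\le\alpha$ whenever $b\ge\sqrt A+\frac12$.*

## 4 The worst case under exchangeability

No constant can replace $\pi^2/6$ under exchangeability alone. The next theorem is proved in Appendices A.2 and A.3.

**Theorem 4.1.** *For $b\ge1$, let*

$$
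\lambda=\log_+\left(\frac1b\min\left\{\frac{n+1}m,\ \frac m{\alpha(n+1)},\ \alpha(n+1)\right\}\right).
$$

*There is a universal constant $C_0$ such that, for all $n,m,\alpha$,*

$$
\lambda-9\log(1+\lambda)-C_0\ \le\ \frac{\mathrm{SDR}_{\rm ex}(\mathcal R_b)}\alpha\ \le\ \lambda+C_0 .
$$

The lower bound uses a random split of a fixed data set. There, a test point's risk is missing from the calibration total, so a riskier test point makes more cutoffs pass. We arrange the data so that the size of this risk determines the scale at which BH stops. Each scale then spends the risk budget again. A binary risk has only one nonzero size and cannot do this.

**Corollary 4.2.** *As $\alpha\to0$,*

$$
\sup_{n,m}\mathrm{SDR}_{\rm ex}(\mathcal R_1)=\left(\tfrac12+o(1)\right)\alpha\log(1/\alpha).
$$

*Proof.* The first two terms in the minimum have product $1/\alpha$. For $m=\lceil1/\alpha\rceil$ and $n=\lceil\alpha^{-3/2}\rceil$, all three are asymptotic to $\alpha^{-1/2}$. ∎

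At these sample sizes, Theorem 4.1 forces a valid offset to be at least a constant times $\sqrt{A\rho}$. So the factor $1+\rho$ in Theorem 3.2 cannot be dropped.

## 5 A sharp limit for every procedure

The failure of $\mathcal R_b$ does not by itself rule out a valid procedure containing it, because adding safe points lowers the average risk. We now treat all such procedures.

Let $\varphi,\Phi$ be the standard normal density and distribution function. Let $\beta=0.8399\ldots$ be the positive solution of $\beta\varphi(\beta)=(1-\beta^2)\Phi(\beta)$, and set

$$
g(z)=\begin{cases}(1-\beta^2)\Phi(z)/\varphi(z),&z\le\beta,\\ z,&z>\beta.\end{cases}
$$

We use the following result of Shepp (1969). For a standard Brownian motion $Z$, $u>0$ and $y\in\mathbb R$,

$$
\sup_{\tau}\ \mathbb E\,\frac{y+Z_\tau}{u+\tau}=\frac1{\sqrt u}\,g\left(\frac y{\sqrt u}\right).\tag{4}
$$

The supremum is over stopping times. It is attained at the first $x\ge0$ with $y+Z_x\ge\beta\sqrt{u+x}$, which is almost surely finite. Consequently $g$ is convex and increasing, $g(z)\ge z$, and $(u+x)^{-1/2}g\big((y+Z_x)/\sqrt{u+x}\big)$ is a supermartingale.

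For $\kappa>0$ and $a\in(0,1)$, define

$$
\Gamma_a(\kappa)=\sqrt{\frac{1-a}a}\ \mathbb E\,g\left(\sqrt a\,Z_1+\kappa\sqrt{\frac{1-a}a}\right)-\frac\kappa a,\qquad \Gamma(\kappa)=\sup_{0<a<1}\Gamma_a(\kappa).
$$

Appendix A.4 shows that $\Gamma$ is finite, continuous and strictly decreasing, with a unique zero $\kappa_*$. Numerical quadrature gives $\kappa_*\approx0.31$; no proof uses this value.

**Theorem 5.1.** *Suppose $\alpha\to0$, $A\to\infty$ and $b/\sqrt A\to\kappa\in(0,\infty)$.*

*(i) For any sequence of test sizes $m$,*

$$
\mathrm{SDR}_{\rm iid}(\mathcal R_b)\le\alpha\left(1+\frac{\Gamma(\kappa)+o(1)}{\sqrt A}\right).
$$

*(ii) If also $m/A\to\infty$, every sequence of procedures that always contain $\mathcal R_b$ satisfies*

$$
\mathrm{SDR}_{\rm iid}(\mathcal R)\ge\alpha\left(1+\frac{\Gamma(\kappa)-o(1)}{\sqrt A}\right).
$$

The proof is in Appendices A.5 and A.6. The condition $m/A\to\infty$ holds, for instance, when $m=n$. Since $\mathcal R_b$ is monotone in $b$, the theorem gives the following.

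**Corollary 5.2.** *Let $b_*$ be the infimum of the $b\ge1$ for which some procedure always contains $\mathcal R_b$ and has $\mathrm{SDR}_{\rm iid}\le\alpha$. If $\alpha\to0$, $\alpha n\to\infty$ and $m/(\alpha n)\to\infty$, then*

$$
b_*=(\kappa_*+o(1))\sqrt{\alpha n}.
$$

*BH itself attains this constant.*

To see where (4) enters, scan the cutoffs from largest to smallest. BH stops at the first one that passes. If it selects a fraction $t$ of the test points, its relative excess risk is about $A^{-1/2}(W(t)-\kappa)/t$, where $W$ is the calibration noise. The data distribution sets both the stopping boundary and the variance of $W$.

Binary risks make the variance grow at unit rate. Then $W(t)/t$ is a reverse martingale, and stopping gains nothing. General risks allow any rate between zero and one. We prove that the worst choice is rate zero up to some time $a$, followed by rate one: risks are deterministic at low scores and binary at high scores. Time inversion turns this case into (4).

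## 6 Discussion

SCoRE cannot be replaced by the BH rule it generalizes. In the regime of Corollary 5.2, no valid improvement of it can always recover the BH selections, and a guaranteed inclusion costs an offset of order $\sqrt{\alpha n}$ instead of one.

Corollary 5.2 concerns inclusion on every data set. It does not imply a comparable loss in expected power, because a procedure may abstain heavily on rare data sets. We have not determined the exact constant at fixed $\alpha$, the optimal exchangeable offset for all $n/m$, or the second-order term in Corollary 4.2.

## References

- Angelopoulos, A. N., Bates, S., Fisch, A., Lei, L. and Schuster, T. (2024). Conformal risk control. *ICLR*.
- Bai, T. and Jin, Y. (2026). Conformal selective prediction with general risk control. arXiv:2603.24704.
- Bai, T. and Ramdas, A. (2026). A uniform improvement to conformal risk control via a generalization of e-closure. arXiv:2610.35821.
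- Barber, R. F. and Candès, E. J. (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist.* 43.
- Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* 29.
- Jin, Y. and Candès, E. J. (2023). Selection by prediction with conformal p-values. *J. Mach. Learn. Res.* 24.
- Katsevich, E. and Ramdas, A. (2020). Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. *Ann. Statist.* 48.
- Lim, R. (2026). Almost controlled: the FDR of Benjamini–Hochberg on weighted conformal p-values. arXiv:2611.21509.
- Rajchert, A. and Keich, U. (2022). Controlling the false discovery rate via competition: is the +1 needed? arXiv:2204.13248.
- Shepp, L. A. (1969). Explicit solutions to some problems of optimal stopping. *Ann. Math. Statist.* 40.
- Simes, R. J. (1986). An improved Bonferroni procedure for multiple tests of significance. *Biometrika* 73.
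- Su, W. J. (2018). The FDR-linking theorem. arXiv:1812.08965.
- van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Vatutin, V. A. and Mikhailov, V. G. (1982). Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory Probab. Appl.* 27.

## A Technical proofs

### A.1 Proof of Theorem 3.3

Define

$$
\Lambda(s)=\frac{\mathbb E[L\mathbf 1\{S\le s\}]}\alpha,\qquad G(x)=\sup\{A\Lambda(s):b+C(s)\le x\},
$$

with $\sup\varnothing=0$. The function $\Lambda$ is continuous. Hence $G(x)/(n+1)$ is the conditional mean of $L\mathbf 1\{b+C(S)\le x\}$ for a new point, given the calibration data.

Let $K$ be the number of BH selections after the first p-value is set to zero. The first test point is selected exactly when $b+C(S_{n+1})\le cK$, and then $|\mathcal R_b|=K$. This point is independent of $(C,K)$, so

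$$
\frac{\mathrm{SDR}(\mathcal R_b)}\alpha=\mathbb E\,\frac{G(cK)}{cK}.\tag{5}
$$

Let $\chi(y)=1/y$ for $0<y\le A$ and $\chi(y)=(2A-y)_+/A^2$ for $y>A$. This function is convex and at most $\mathbf 1\{y<2A\}/y$. Since $cK\le A$, the ratio in (5) is at most $\sup_sA\Lambda(s)\chi(b+C(s))$. By Jensen's inequality, replacing $C$ by $C^\circ$ can only increase its mean.

The process $C^\circ(s)$ has the law of $\#\{i\le n:U_i\le\alpha\Lambda(s)\}$ for i.i.d. uniform $U_i$. When this count is $k-1$, we have $A\Lambda(s)\le(n+1)U_{(k)}$, with $U_{(n+1)}=1$. Represent $U_{(k)}=\zeta_k/\zeta_{n+1}$, where the $\zeta_k$ are partial sums of standard exponentials. Then $(n+1)U_{(k)}=\mathbb E[\zeta_k\mid U_{(1)},\dots,U_{(n)}]$. A second use of Jensen's inequality gives

$$
\frac{\mathrm{SDR}(\mathcal R_b)}\alpha\le\mathbb E\,\Xi_d,\qquad \Xi_k=\max_{i\le k}\frac{\zeta_i}{b+i-1},\qquad d=\#\{k\ge0:b+k<2A\},
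$$

where $\Xi_0=0$.

Simes' identity states that, for $h$ independent uniforms and $0\le q\le 1/h$, the probability that $U_{(j)}>jq$ for all $j$ is $1-hq$. Apply it to $1-\zeta_i/\zeta_k$, $i<k$, with $q=1/(b+k-1)$. This gives $\mathbb P(\Xi_k>\Xi_{k-1})=b/(b+k-1)$. By memorylessness, the mean increment on this event is $1/(b+k-1)$. Summing over $k$ proves the main bound.

For the last claim, assume $A\ge b$, since otherwise nothing is selected. Then $b\ge\sqrt A+\frac12$ forces $A,b\ge1$. Using $x^{-2}\le(x-\frac12)^{-1}-(x+\frac12)^{-1}$, the sum is at most

$$
\frac b{b-\frac12}-\frac b{2A+\frac12}.
$$

This is at most one because $b(2b-1)\ge2A+\frac12$. ∎

We record one more consequence for later use. For $r=\lfloor b\rfloor\ge3$, the process $\zeta_k^r/[k(k+1)\cdots(k+r-1)]$ is a reverse martingale with mean one. It dominates $(\zeta_k/(b+k-1))^r$, so $\mathbb P(\sup_k\Xi_k>y)\le y^{-r}$. The same two Jensen steps, with $1/y$ in place of $\chi$, yield

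$$
\mathbb E\sup_{x>0}\left(\frac{G(x)}x-1\right)_+^2\le\frac2{(r-1)(r-2)}.\tag{6}
$$

### A.2 Proof of the upper bound in Theorem 4.1

We prove one bound for each term of the minimum. All $O(1)$ terms are universal.

**The term $\rho$.** Lemma 3.1 with $r=1$ gives $\mathbb P(M_b^\circ\ge y)\le1/y$. If $y>\rho/b$, reaching $y$ requires $V^\circ\ge2$. The product with $r=2$ is then at least $y^2/4$, so $\mathbb P(M_b^\circ\ge y)\le4/y^2$. Integrating and using (3) gives $\mathrm{SDR}/\alpha\le\log_+(\rho/b)+O(1)$.

**The term $A$.** Condition on the unordered data. Label the points $1,\dots,N$ in score order, with risks $\ell_1,\dots,\ell_N$. Let $O$ be the set of positions of the last $m-1$ test points, and put

$$
k(t)=1+|O\cap[t]|,\qquad Q(t)=\sum_{i\le t,\ i\notin O}\ell_i,\qquad D(t)=ck(t)-Q(t).
$$

Given $O$, the first test point is uniform on the other $n+1$ positions. If it is at $i$, a position $t\ge i$ passes exactly when $D(t)\ge b-\ell_i$. Let $T_i$ be the last such $t$. Then

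$$
\frac{\mathrm{SDR}}\alpha=\mathbb E\sum_{i\notin O:\ T_i\text{ exists}}\frac{\ell_i}{ck(T_i)},\qquad b+Q(i-1)\le ck(T_i).
$$

Fix $N_0\le N$. Let $T(x)$ be the last $t\in[N_0]$ with $D(t)\ge x$, or zero if there is none. Put $x_0=b\vee ck(T(b))$ and $x_1=b\vee ck(T(b-1))$.

If $T_i\le N_0$, then $T_i=T(b-\ell_i)$, and so $x_0\le ck(T_i)\le x_1$. The intervals $(Q(i-1),Q(i)]$ are disjoint and have lengths $\ell_i$. Each lies in $[0,ck(T_i)]$, since $\ell_i\le b$. Therefore

$$
\sum_{i:\ T_i\le N_0}\frac{\ell_i}{ck(T_i)}\le\int_0^{x_1}\frac{dz}{z\vee x_0}=1+\log\frac{x_1}{x_0}.\tag{7}
$$

Taking $N_0=N$ gives $\mathrm{SDR}/\alpha\le1+\log_+(A/b)$.

**The term $1/c$.** By the first bound, we may assume $\rho\ge8$. Set $N_0=\lfloor N/2\rfloor$ and $p=m/(N+1)$. The deletion argument of Lemma 3.1 shows that both

$$
\frac{p(t+1)}{k(t)}\qquad\text{and}\qquad\frac{k(t)-1}{pt}
$$

are nonnegative reverse supermartingales with values at most one at $t=N$. The maximal inequality bounds the mean of $\log_+$ of each supremum by one.

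Points with $T_i>N_0$ have total risk at most $A$, because $Q(i)\le ck(T_i)\le A$. Their contribution is at most $\mathbb E[m/k(N_0)]\le2$.

For the other points, put $\psi(t)=\log\{b\vee c(1+pt)\}$. The two supermartingales compare $k(t)$ with $1+pt$ in both directions. With (7), this gives

$$
\frac{\mathrm{SDR}}\alpha\le O(1)+\sum_{t=1}^{N_0}\{\psi(t)-\psi(t-1)\}\,q_t,\qquad q_t=\mathbb P\Big(\max_{t\le u\le N_0}D(u)\in[b-1,b)\Big).\tag{8}
$$

To bound $q_t$, condition on $O\cap(t,N_0]$. The maximum in (8) is then a constant plus $\sum_{i\in O\cap[t]}(c+\ell_i)$. Generate $O\cap[t]$ as the first $H$ elements of an independent random ordering of $[t]$, where $H$ is hypergeometric. Given the ordering, the sum grows by at least $c$ with each unit of $H$. Thus at most $1+1/c$ values of $H$ put it in a given unit interval.

A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). By the Berry–Esseen theorem, its largest atom is $O((1+\operatorname{Var}H)^{-1/2})$. Let $r=|O\setminus(t,N_0]|$ and $N'=t+N-N_0$. Since $t\le N'/2$ and $r\le N'/4$,

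$$
\operatorname{Var}H=r\,\frac t{N'}\Big(1-\frac t{N'}\Big)\frac{N'-r}{N'-1}\ge\frac{rt}{4N}.
$$

Moreover, $1+r\ge1+|O\cap(N_0,N]|$, which has the law of $k(N-N_0)$. Hence $\mathbb E[1/(1+r)]\le2/m$, and $\mathbb E(1+\operatorname{Var}H)^{-1/2}\le\sqrt{8N/(mt)}$. It follows that

$$
q_t\le\min\left\{1,\ \frac{C_1(1+1/c)}{\sqrt{1+pt}}\right\}
$$

for a universal $C_1$. The sum in (8) is therefore at most

$$
\int_{1\vee(b/c)}^\infty\min\left\{1,\frac{C_1(1+1/c)}{\sqrt z}\right\}\frac{dz}z\le\log_+\frac1{bc}+O(1).\qquad∎
$$

### A.3 Proof of the lower bound in Theorem 4.1

We may assume that $\lambda$ exceeds a large universal constant. Each of $\rho$, $1/c$ and $A$ is then at least $be^\lambda$.

**The data set.** Put

$$
d=\lfloor\lambda(\lambda-9\log\lambda)\rfloor,\qquad\delta=\frac1{4d},\qquad \ell_h=\frac12+2h\delta,\qquad y_h=b\lambda^2e^{h/\lambda}.
$$

Starting from $x_0=b$, choose integers $n_h$ so that $x_h=x_{h-1}+n_h\ell_h\in(y_h-1,y_h]$ for $h\in[d]$. Then

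$$
x_h-x_{h-1}\ge\lambda-1,\qquad\frac{x_h-x_{h-1}}{x_h}\ge\frac1\lambda-\frac2{\lambda^2},\qquad x_d\le\lambda^{-7}\min\{\rho,1/c,A\}.\tag{9}
$$

Let $t_0=0$ and $t_h=\lceil N(x_h-\ell_h+\delta)/A\rceil\le N$. Block $h$ occupies positions $t_{h-1}+1,\dots,t_h$ in score order. Its first $n_h$ points have risk $\ell_h$, and the rest have risk zero. There is room for them, because $n_h\le2(x_h-x_{h-1})$ and $N/A\ge\rho/c\ge e^{2\lambda}$. All points after $t_d$ have risk one. Put this data set in uniformly random order, which makes it exchangeable.

**A good event.** Condition on a specified point of positive risk in block $h$ being a test point. With probability $1-O(1/\lambda)$, the following all hold.

(a) No other test point among the first $t_d$ has positive risk. By a union bound, this fails with probability at most $2x_d/\rho\le2\lambda^{-7}$.

(b) For every $h'\in[d]$, we have $|cR(t_{h'})-(x_{h'}-\ell_{h'}+\delta)|<\delta$. Indeed, the conditional mean of $cR(t_{h'})$ is within $2c<\delta/2$ of the stated center. Its variance is at most $cx_d\le\lambda^{-7}$. Chebyshev's inequality bounds the total failure probability by $4d\lambda^{-7}/\delta^2\le64/\lambda$.

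(c) Every nonempty initial segment of $(t_d,N]$ has more calibration points than test points. The fraction of test points is a reverse martingale with mean at most $1/\rho$. So this fails with probability at most $2/\rho$.

**Where BH stops.** On this event, $b+C(t_h)=x_h-\ell_h<cR(t_h)$, so $t_h$ passes. A test point at position $t$ in a later block $h'$ lies in its zero-risk part. Hence

$$
b+C(t)=x_{h'}-\ell_h\ge x_{h'}-\ell_{h'}+2\delta>cR(t),
$$

and $t$ does not pass. At $t_d$, the slack $cR-C-b$ is below $2\delta$. By (c), it is smaller by at least $1-c$ at every later position, so none of these passes.

The specified point is thus selected, and $|\mathcal R_b|=R(t_h)\le x_h/c$. Summing over all such points,

$$
\mathrm{SDR}(\mathcal R_b)\ge\big(1-O(1/\lambda)\big)\sum_{h=1}^d n_h\ell_h\,\frac mN\,\frac c{x_h}.
$$

Finally, $mc/N\ge\alpha(1-1/\rho)$, so (9) gives $\mathrm{SDR}/\alpha\ge\lambda-9\log\lambda-O(1)$. ∎

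### A.4 The least favorable variance profile

Fix $\kappa>0$ and let $Y_x=Z_x-\kappa x$. For $r>0$ and $x\ge0$, define

$$
J_r(x,y)=\frac r{r+x}\,\Psi_{\sqrt{r+x}}(y),\qquad \Psi_q(y)=q\,g(y/q+\kappa q)-\kappa q^2 .
$$

By (4), $J_r(x,Y_x)$ is a supermartingale, and $J_r(x,y)\ge ry/(r+x)$. Substitution gives

$$
\Gamma_a(\kappa)=\mathbb E\,J_{1/a}(x_a,Y_{x_a}),\qquad x_a=\frac1{1-a}.\tag{10}
$$

**Properties of $\Gamma$.** Since $g(z)\ge z$, we have $\Gamma_a(\kappa)\ge-\kappa$. By (10),

$$
\Gamma_a(\kappa)\le J_{1/a}(0,0)\le\kappa^{-1}\max_{z\ge0}z\{g(z)-z\}<\infty .
$$

Thus $\Gamma$ is finite and convex, hence continuous. Since $g$ is 1-Lipschitz, $\Gamma(\kappa)+\kappa$ is nonincreasing. Since $g>0$, we have $\Gamma(\kappa)>0$ for small $\kappa$. So $\Gamma$ has a unique zero.

**Lemma A.1.** *Fix $x\ge0$ and $r'\ge r$. If $J_{r'}(x,y_0)>J_r(x,y_0)$, then $J_{r'}(x,y)\ge J_r(x,y)$ for all $y\ge y_0$.*

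*Proof.* Put $q=\sqrt{r+x}$ and $q'=\sqrt{r'+x}$. We have $\Psi_q'(y)=g'(y/q+\kappa q)\ge0$ and

$$
(y/q'+\kappa q')-(y/q+\kappa q)=(q'-q)\Big(\kappa-\frac y{qq'}\Big).
$$

Also $r'/(r'+x)\ge r/(r+x)$. By convexity of $g$, the difference $J_{r'}-J_r$ is nondecreasing on $y\le\kappa qq'$.

On $y\ge\kappa qq'$, the difference $\Psi_{q'}-\Psi_q$ is nonincreasing. It vanishes for large $y$, so it is nonnegative there. Since $\Psi_q(y)\ge y>0$ on this range, $J_{r'}\ge J_r$ there. These two facts prove the lemma. ∎

**Lemma A.2.** *Let $v$ be nondecreasing and 1-Lipschitz with $v(0)=0$. Let $W(t)=\mathsf B(v(t))$ for a standard Brownian motion $\mathsf B$. Fix times $1\ge t_1>\dots>t_d$ with $v(t_d)>0$, and thresholds $h_1,\dots,h_d$ with $h_d=-\infty$. If $I$ is the first $j$ with $W(t_j)\ge h_j$, then*

$$
\mathbb E\,\frac{W(t_I)-\kappa}{t_I}\le\Gamma(\kappa).
$$

*Proof.* We may assume $v(t)<t$ for $t>0$. Otherwise, multiply $W$ and the thresholds by $1-\varepsilon$, which leaves $I$ unchanged, and let $\varepsilon\to0$.

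Use the Brownian motion $Z_x=x\mathsf B(1/x)$, and set

$$
x_j=\frac1{v(t_j)},\qquad r_j=\frac1{t_j-v(t_j)}.
$$

Both sequences are nondecreasing. The payoff at step $j$ is

$$
P_j=\frac{W(t_j)-\kappa}{t_j}=\frac{r_jY_{x_j}}{r_j+x_j}\le J_{r_j}(x_j,Y_{x_j}).
$$

We show by backward induction that, for each $j$, some $r\ge r_j$ satisfies

$$
\mathbb E[P_I;\,I\ge j]\le\mathbb E[J_r(x_j,Y_{x_j});\,I\ge j].\tag{11}
$$

For $j=d$, take $r=r_d$. Suppose (11) holds at $j+1$ with $r'$. The supermartingale property gives

$$
\mathbb E[P_I;\,I\ge j]\le\mathbb E[J_{r_j}(x_j,Y_{x_j});\,I=j]+\mathbb E[J_{r'}(x_j,Y_{x_j});\,I>j].
$$

Put $h=x_j(h_j-\kappa)$. Then $Y_{x_j}\ge h$ on $\{I=j\}$, and $Y_{x_j}<h$ on $\{I>j\}$. If $J_{r'}(x_j,\cdot)\le J_{r_j}(x_j,\cdot)$ everywhere below $h$, take $r=r_j$. Otherwise, Lemma A.1 gives the reverse inequality on $[h,\infty)$, and we take $r=r'$. This proves (11).

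At $j=1$, put $a=1/r$. Then $0<a\le1-v(t_1)$, so $x_a\le x_1$. The supermartingale property and (10) give $\mathbb EP_I\le\Gamma_a(\kappa)$. ∎

### A.5 Proof of Theorem 5.1(i)

Take any sequence of i.i.d. laws. It suffices to prove the bound along a further subsequence of each subsequence. Put $\kappa_n=b/\sqrt A$ and $\tau=K/m$. By (5), we must show that

$$
\limsup\mathbb E\,\Pi\le\Gamma(\kappa),\qquad \Pi=\sqrt A\left(\frac{G(A\tau)}{A\tau}-1\right).
$$

The other test scores $u_1<\dots<u_{m-1}$ are independent of the calibration data. Fix them at values for which the conditional mean of $\Pi$ is at least its unconditional mean. Then

$$
K=\max\{k\in[m]:k=1\text{ or }b+C(u_{k-1})\le ck\},
$$

and (6) still gives $\mathbb E\,\Pi_+^2=O(1)$.

**Step 1: a Gaussian limit.** For $u\ge0$, define

$$
\bar C(u)=\sum_{i\le n}L_i\mathbf 1\{\Lambda(S_i)\le u\},\qquad W_n(u)=\frac{\mathbb E\bar C(u)-\bar C(u)}{\sqrt A},\qquad v_n(u)=\frac{\mathbb E[L^2\mathbf 1\{\Lambda(S)\le u\}]}\alpha .
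$$

Here $\mathbb E\bar C(u)=n\alpha(u\wedge\Lambda(\infty))$. Since $L^2\le L$, each $v_n$ is nondecreasing and 1-Lipschitz. Pass to a subsequence with $v_n\to v$ uniformly on $[0,2]$.

Because $\alpha\to0$, the covariance of $W_n$ converges to $v(u\wedge u')$. The functions $\alpha^{-1/2}L\mathbf 1\{\Lambda(S)\le u\}$, $u\le2$, form VC classes of bounded index. Their squared $L^2$ increments are at most $|u-u'|$. Their envelopes have second moment at most 2 and are bounded by $\alpha^{-1/2}=o(\sqrt n)$. The central limit theorem for changing classes (van der Vaart and Wellner, 1996, Theorem 2.11.22) therefore gives $W_n\Rightarrow W=\mathsf B\circ v$ on $[0,2]$. Couple the processes so that this convergence is uniform almost surely.

To remove the finite endpoint $\Lambda(\infty)$, set

$$
\tilde C(u)=\bar C(u)+A(u-\Lambda(\infty))_+,\qquad\tilde G(x)=A\sup\{u\ge0:b+\tilde C(u)\le x\}.
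$$

Then $G\le\tilde G$, and $\tilde C(u)=Au-\sqrt AW_n(u)+O(1)$ on $[0,2]$. Almost surely, $\tilde C(0)=0$ and the jumps of $\tilde C$ are at most one. Evaluating $\tilde C$ at $\tilde G(At)/A$ shows that

$$
H(t):=\frac{\tilde G(At)-At+b}{\sqrt A}=W_n\Big(\frac{\tilde G(At)}A\Big)+O(A^{-1/2})=W(t)+o(1),\tag{12}
$$

uniformly for $t\in[b/A,1]$.

**Step 2: removing small times.** Fix $0<\eta<\kappa/2$ and $0<\delta<1$. Put

$$
t_0=\max\{t\le1:v(t)\le\delta\}\ge\delta,\qquad\omega=\sup_{u\le\delta}|\mathsf B(u)|,\qquad P(t)=\frac{W(t)-\kappa+\eta}t .
$$

Suppose $\omega\le\eta/4$ and $\sup|H-W|+|\kappa_n-\kappa|\le\eta/4$. We claim that $\Pi\le P(\tau\vee t_0)$ for large $A$.

If $\tau\ge t_0$, this follows from $\Pi\le(H(\tau)-\kappa_n)/\tau$. If $b/A\le\tau<t_0$, the same inequality gives $\Pi\le(-\kappa+\eta/2)/t_0\le P(t_0)$. If $\tau<b/A$, then $\Pi=-\sqrt A$, and the claim is immediate.

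Applying Cauchy–Schwarz on the complementary event,

$$
\limsup\mathbb E\,\Pi\le\limsup\mathbb EP(\tau\vee t_0)+O\big(\delta^{-1}\,\mathbb P(\omega>\eta/4)^{1/2}\big).\tag{13}
$$

For fixed $\eta$, the last term vanishes as $\delta\to0$.

**Step 3: replacing the stopping rule.** If $t_0=1$, then $\mathbb EP(1)=-(\kappa-\eta)\le\Gamma(\kappa-\eta)$. So assume $t_0<1$, in which case $v(t_0)=\delta$.

Put $h_1=-\infty$ and $h_k=(A\Lambda(u_{k-1})-ck+b)/\sqrt A$ for $k\ge2$. If $b+C(u_{k-1})\le ck$, then $\tilde G(ck)\ge A\Lambda(u_{k-1})$, so $H(k/m)\ge h_k$. Otherwise $\tilde G(ck)\le A\Lambda(u_{k-1})$, so $H(k/m)\le h_k$. Define

$$
\sigma(z)=t_0\vee\max\{k/m:W(k/m)\ge h_k+z\}.
$$

Fix $\varepsilon>0$. By (12), with probability tending to one, both $\tau\vee t_0$ and $\sigma(0)$ lie in $[\sigma(\varepsilon),\sigma(-\varepsilon)]$.

For $t>t_0$, the variable $\max_{k/m\ge t}\{W(k/m)-h_k\}$ is $W(t_0)$ plus a term independent of $W(t_0)$. Hence

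$$
\mathbb P\big(\sigma(\varepsilon)<t\le\sigma(-\varepsilon)\big)\le\frac{2\varepsilon}{\sqrt{2\pi\delta}}.
$$

Integrating over $t$ and letting $\varepsilon\to0$ shows that $(\tau\vee t_0)-\sigma(0)\to0$ in probability.

The process $P$ is continuous on $[t_0,1]$, and $\sup|P|$ is integrable. Therefore

$$
\limsup\mathbb EP(\tau\vee t_0)=\limsup\mathbb EP(\sigma(0))\le\Gamma(\kappa-\eta),
$$

by Lemma A.2. Insert this in (13), then let $\delta\to0$ and $\eta\to0$. ∎

### A.6 Proof of Theorem 5.1(ii)

Fix $a\in(0,1)$. We construct i.i.d. laws under which every $\mathcal R\supseteq\mathcal R_b$ satisfies

$$
\liminf\sqrt A\,\big(\mathrm{SDR}(\mathcal R)/\alpha-1\big)\ge\Gamma_a(\kappa).\tag{14}
$$

Taking the supremum over $a$ then proves the theorem.

**Step 1: the limiting boundary.** For $t\in[a,1]$, let $W(t)=\mathsf B(t-a)$ and

$$
h(t)=\beta\sqrt{\frac{t(t-a)}a}-\frac{\kappa t}a,\qquad\sigma=\max\{t\in[a,1]:W(t)-\kappa\ge h(t)\}.
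$$

Put $x=1/(t-a)$, $r=1/a$ and $Z_x=x\mathsf B(1/x)$. The condition defining $\sigma$ becomes $Z_x+\kappa r\ge\beta\sqrt{r+x}$, and

$$
\frac{W(t)-\kappa}t=r\left(\frac{Z_x+\kappa r}{r+x}-\kappa\right).
$$

So $\sigma$ corresponds to Shepp's optimal rule started at $x_a$. Thus $\sigma>a$ almost surely, and by (4) and (10),

$$
\mathbb E\,\frac{W(\sigma)-\kappa}\sigma=\Gamma_a(\kappa).\tag{15}
$$

With $y_*=\beta/\sqrt a-\kappa/a$, direct calculation also gives

$$
h(t)/t\le y_*\le h'(t),\qquad a<t\le1.\tag{16}
$$

**Step 2: the distribution.** Let $X=S$ be uniform on $[0,1]$. Put $s_0=(a+b/A)/2$ and $s_1=1-A^{-1/4}$, and define

$$
\frac{\mu(s)}\alpha=\begin{cases}0,&s\le s_0,\\ \min\{2,\ 1+h'(s)/\sqrt A\},&a<s\le s_1,\\ 2,&\text{otherwise}.\end{cases}
$$

Eventually $0\le\mu\le2\alpha\le1$. Set $L=\mu(S)$ when $S\le a$, and draw $L\sim\mathrm{Bernoulli}(\mu(S))$ when $S>a$.

Let $h_n(t)=\sqrt A(\Lambda(t)-t)$. Then $h_n(a)=-\kappa_n$ and $\sup_{[a,s_1]}|h_n-h|\to0$. Also, $h_n$ increases on $[s_1,1]$, and $h_n(1)\to\infty$.

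As in Appendix A.5, $W_n=(\mathbb EC-C)/\sqrt A$ converges weakly to $\mathsf B((t-a)_+)$. We couple the processes so that the convergence is uniform. The maximal inequality for VC classes (van der Vaart and Wellner, 1996, Theorem 2.14.1) gives $\mathbb E\sup|W_n|^2=O(1)$.

For the test sample, put

$$
\hat F(t)=\frac{R(t)}m,\qquad\hat\Lambda(t)=\frac1{\alpha m}\sum_{j=1}^m\mu(S_{n+j})\mathbf 1\{S_{n+j}\le t\}.
$$

By the same inequality and $m/A\to\infty$,

$$
\sqrt A\,\sup_t\big(|\hat F(t)-t|+|\hat\Lambda(t)-\Lambda(t)|\big)\to0\quad\text{in }L^2.\tag{17}
$$

**Step 3: the BH set.** Let $T$ be the supremum of the passing cutoffs in $[0,1]$. Consider the event $\mathcal E=\{\hat F(a/2)\ge a/4\}$, whose complement has probability $O(1/m)$. For large $A$, the cutoff $s_0$ passes on $\mathcal E$, because $C(s_0)=0$. Uniformly in $t$,

$$
\frac{cR(t)-b-C(t)}{\sqrt A}=W_n(t)-\kappa_n-h_n(t)+o_P(1).
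$$

The process $W-\kappa-h$ is negative after $\sigma$. If $\sigma<1$, it is positive at times arbitrarily close below $\sigma$, because $Z$ immediately crosses a smooth boundary after hitting it. If $\sigma=1$, it is almost surely positive at 1. It follows that

$$
T\to\sigma\ \text{ in probability},\qquad\mathbb P(T=1)\to0,\qquad\mathbb P(\sigma=1,\ T<s_1)\to0.\tag{18}
$$

For a set $\mathcal R$, let $\bar\mu(\mathcal R)$ be the average of $\mu(S_{n+j})$ over $j\in\mathcal R$, with $\bar\mu(\varnothing)=0$. Put $\Pi(\mathcal R)=\sqrt A\,(\bar\mu(\mathcal R)/\alpha-1)$. A procedure does not see the test risks, so

$$
\sqrt A\,\big(\mathrm{SDR}(\mathcal R)/\alpha-1\big)=\mathbb E\,\Pi(\mathcal R).
$$

On $\mathcal E$, we have $\Pi(\mathcal R_b)=\sqrt A\{\hat\Lambda(T)-\hat F(T)\}/\hat F(T)$. If $T<1$, the slack $cR-b-C$ turns negative at $T$ by a jump of size at most one. Hence

$$
\sqrt A\{\Lambda(T)-\hat F(T)\}=W_n(T)-\kappa_n+O(A^{-1/2}).
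$$

If $T=1$, the left side is $h_n(1)$, which is eventually positive. Together with (17) and (18), this shows that $\Pi(\mathcal R_b)\to(W(\sigma)-\kappa)/\sigma$ in probability.

It also shows that the negative part of $\Pi(\mathcal R_b)$ is bounded in $L^2$ on $\mathcal E$, where $\hat F(T)\ge a/4$. Off $\mathcal E$, every set has $\Pi\ge-\sqrt A$. This contributes only $O(A/m)$ to the second moment of the negative part.

**Step 4: larger sets.** Let $\mathcal R\supseteq\mathcal R_b$. On $\mathcal E$, every added point has score above $s_0$. By (16), its conditional mean risk is at least $\alpha(1+y_*/\sqrt A)$ for large $A$. Therefore

$$
\Pi(\mathcal R)\ge\min\{\Pi(\mathcal R_b),\,y_*\}.
$$

On $\{\sigma<1\}$, the limit of $\Pi(\mathcal R_b)$ is $h(\sigma)/\sigma\le y_*$, so the minimum has the same limit.

On $\{\sigma=1\}$, (18) gives $T\ge s_1$ outside an event of vanishing probability. Every added point then has the maximal conditional mean risk $2\alpha$, so $\Pi(\mathcal R)\ge\Pi(\mathcal R_b)$.

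In both cases, $\Pi(\mathcal R)\ge(W(\sigma)-\kappa)/\sigma-o_P(1)$, and the negative parts of $\Pi(\mathcal R)$ are uniformly integrable. Fatou's lemma and (15) give (14). ∎
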